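# Asymptotics for penalized splines under concurvity: the arithmetic of the knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the penalized spline estimator of Marx and Eilers (1998) in a generalized additive model in which one covariate is a curved function of the other. The components are then not identifiable. Nevertheless, a lightly penalized fit approaches the solutions of a linear differential equation and is asymptotically normal. Its variance is governed by near coincidences between the two knot sequences. For an explicit design and a number of knots of the usual optimal order, the variance tends to zero when that number is prime, but not when it is a perfect square. The penalized quasi likelihood fit is also treated.

## 1 Introduction

A generalized additive model (GAM) with two covariates and link function $g$ has the form
$$g(E[Y|X_1,X_2])=\eta_1(X_1)+\eta_2(X_2).$$
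A standard way to fit it is to expand each component in $B$-splines of degree $p$ on $K$ equal intervals and to penalize differences of the coefficients (Eilers and Marx (1996)). Marx and Eilers (1998) added a small ridge term to make the Hessian invertible. Following Yoshida and Naito (2012), we call the result the ridge corrected penalized spline estimator (RCPS).

Because of the ridge term, the RCPS is defined for every design. It returns two curves, with standard errors, even when $X_2=\varphi(X_1)$, as happens when one covariate is computed from another. This situation is called concurvity, and only the sum $\eta=\eta_1+\eta_2\circ\varphi$ is identifiable. We ask what the two fitted curves are and how much they fluctuate.

For a single covariate, the asymptotics of penalized splines were developed by Claeskens et al. (2009), Kauermann et al. (2009), Xiao (2019) and Huang and Su (2021). For the RCPS, Yoshida and Naito (2012) obtained an approximation bias of order $K^{-(p+1)}$, a variance of order $K/n$, and asymptotically independent components. Their assumptions do not exclude concurvity, but their bound on the off-diagonal blocks of the Hessian does.

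Buja et al. (1989) gave the finite sample algebra of concurvity, and Ramsay et al. (2003) studied its effect on standard errors numerically. Holford (2006) described identification problems caused by unequal grids in age-period-cohort models. The closest asymptotic theory we know is that of Jiang et al. (2010). There the covariates differ by a small random perturbation, which supplies the information about the components. Our design has no such perturbation.

One might expect the penalty alone to decide how $\eta$ is split. We show that, for light penalties, the knots play the leading part.

- The fitted pair approaches the decompositions $\eta=f_1+f_2\circ\varphi$ that satisfy $f_1^{(p+1)}+(\varphi')^{p+1}f_2^{(p+1)}\circ\varphi=0$. Up to constants, these form a family of dimension $p-1$.
- For most placements of the knots, the approximation error of the sum has exact order $K^{-(p+4/3)}$. For $p\ge2$, the variance of a component then has exact order $K^{2p+8/3}/n$.
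- For the knots $k/K$, the variance can depend on the factorization of $K$. In an explicit example with $K\asymp n^{1/(2p+3)}$, it is $O(K^{-1/3})$ along the primes and bounded away from zero along the squares.

Section 2 defines the estimator and two measures of the alignment of the knots. Section 3 contains the asymptotic theory, and Section 4 extends it to mixed models. Section 5 applies it to typical knots and to the example. Section 6 lists open questions. All proofs are in the Appendix.

## 2 Penalized spline estimator under concurvity

### 2.1 Generalized additive spline model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and let the two covariates be $X\in[0,1]$ and $\varphi(X)\in[0,1]$. Given $X=x$, the response has density $\exp\{y\eta(x)-c(\eta(x))\}$ with respect to a fixed measure.

For $j=1,2$, let $S_j$ be the space of $C^{p-1}$ splines of degree $p\ge1$ on $[0,1]$ with interior knots
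$$(k+\tau_j)/K,\qquad k=1,\dots,K-1.$$
Here $K=K_n$, and the shift $\tau=(\tau_1,\tau_2)\in[-1/2,1/2]^2$ may depend on $n$. The usual choice is $\tau=0$. We write $s_j(x)=\mathbf B_j(x)^T\mathbf b_j$, where $\mathbf B_j$ lists the $K+p$ equidistant $B$-splines. When $\tau_j\neq0$, the first and last polynomial pieces of $s_j$ are continued to the endpoints.

A pair $\mathbf s=(s_1,s_2)$ is identified with $\mathbf b=(\mathbf b_1^T\ \mathbf b_2^T)^T$. Its fitted sum is
$$s_+(x)=s_1(x)+s_2(\varphi(x))=Z(x)^T\mathbf b,$$
and $V$ denotes the space of all such sums. The norm of $L^2[0,1]$ is $\|\cdot\|$, and $H^k$ is the $L^2$ Sobolev space of order $k$, for functions or pairs. The relations $\lesssim$ and $\asymp$ hold for large $n$, with constants independent of $n$, $K$ and $\tau$.

### 2.2 The ridge corrected penalized spline estimator

Let $\Delta_m$ be the $m$th difference matrix, and let
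$$\Omega=\mathrm{diag}[\lambda_{1n}\Delta_m^T\Delta_m\ \ \lambda_{2n}\Delta_m^T\Delta_m]+\gamma_nI .$$
The RCPS $\hat{\boldsymbol\eta}=(\hat\eta_1,\hat\eta_2)$ maximizes
$$\frac1n\sum_{i=1}^n\{Y_is_+(X_i)-c(s_+(X_i))\}-\frac1{2n}\mathbf b^T\Omega\mathbf b. \tag{1}$$
Adding $(a,-a)$ to $\mathbf s$ changes only the ridge term. Hence the RCPS lies in
$$\Theta=\{\mathbf s:\mathbf 1^T\mathbf b_1=\mathbf 1^T\mathbf b_2\}.$$

Put $\|u\|_w^2=E[c''(\eta(X))u(X)^2]$. The nonrandom counterpart $\bar{\boldsymbol\eta}$ of the RCPS is the minimizer over $\Theta$ of $\|\eta-s_+\|_w^2+\mathbf b^T\Omega\mathbf b/n$. Let $G=E[c''(\eta(X))Z(X)Z(X)^T]$ and $H=G+\Omega/n$. The sandwich variance at $x$ is
$$v_j(x)=n^{-1}\mathbf z^TH^{-1}GH^{-1}\mathbf z,$$
where $\mathbf z$ is defined by $\mathbf z^T\mathbf b=s_j(x)$. Its estimator $\hat v_j(x)$ replaces $G$ by $n^{-1}\sum_ic''(\hat\eta_+(X_i))Z(X_i)Z(X_i)^T$.

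### 2.3 The alignment of the knots

As a function of $x$, the sum $s_+$ has the two knot sequences
$$a_k=\frac{k+\tau_1}K,\qquad t_l=\varphi^{-1}\Big(\frac{l+\tau_2}K\Big),\qquad 1\le k,l\le K-1.$$
Let $\delta_l=K\min_k|t_l-a_k|$. When $\delta_l$ is small, a jump in the $p$th derivative of one component can be nearly cancelled by a jump in the other. To measure this, define
$$\mathcal D(F)^2=\min_u\Big\{\|u-F\|^2+K\sum_l\delta_l^2\{u(t_l+)-u(t_l-)\}^2\Big\}, \tag{2}$$
where $u$ ranges over step functions that jump only at the $t_l$. Let $\bar\rho$ be the value of $\mathcal D$ at $F(x)=x$. Let $\underline\rho$ be the largest $\rho\in(0,1]$ such that
$$\rho\,\Sigma(\rho)\le1,\qquad \Sigma(\rho)=\sum_l\min\Big\{1,\frac{\rho}{K\delta_l^2}\Big\}. \tag{3}$$
We say that the knots have *resolution* $\rho=\rho_n$ if $\underline\rho\asymp\bar\rho\asymp\rho$.

## 3 Asymptotic theory

**Assumptions**

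1. $X$ has a density bounded away from zero and infinity. The function $\varphi$ is real analytic on $[0,1]$ and maps this interval onto itself, with $\varphi'>0$ and $\varphi''\ne0$ everywhere.
2. If $T$ and $T\circ\varphi$ are both polynomials of degree at most $p$, then $T$ is constant.
3. $\eta\in C^{p+2}[0,1]$, and its range lies in the interior of the natural parameter space, where $c''>0$.
4. $K^3/n\to0$ and $K^{4p+3}/n\to\infty$.
5. $1\le m\le p$, $\lambda_{jn}\ge0$, $\gamma_n>0$, and
$$\omega=\frac{K^{2p+3}}n\Big\{\frac{\lambda_{1n}+\lambda_{2n}}{K^{2m}}+\gamma_n\Big\}\to0 .$$

For $g\in C^{p+2}$, let $\mathcal A(g)$ be the set of $C^{p+1}$ pairs $\mathbf f=(f_1,f_2)$ such that
$$f_1+f_2\circ\varphi=g,\qquad f_1^{(p+1)}+(\varphi')^{p+1}f_2^{(p+1)}\circ\varphi=0,\qquad\int_0^1f_1=\int_0^1f_2. \tag{4}$$
By the chain rule,
$$(f\circ\varphi)^{(p+1)}=(\varphi')^{p+1}f^{(p+1)}\circ\varphi+Lf,\qquad Lf=\sum_{i=1}^pw_i\,f^{(i)}\circ\varphi,$$
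where the $w_i$ are analytic and $w_p=\binom{p+1}2(\varphi')^{p-1}\varphi''$ has no zero. Given the first equation in (4), the second is therefore the $p$th order equation $Lf_2=g^{(p+1)}$. The third fixes the additive constant. Thus $\mathcal A(g)$ is an affine space of dimension $p-1$, parallel to $\mathcal N=\mathcal A(0)$.

A point $x$ is *regular* for component $j$ if $f_j(x)\ne0$ for some $\mathbf f\in\mathcal N$. For $p\ge2$, analyticity shows that all but finitely many points are regular.

**Proposition 1.** *Under the Assumptions, $K^{-1}\le\underline\rho\lesssim\bar\rho\lesssim K^{-1/6}$ and*
$$\min_{v\in V}\|\eta-v\|\lesssim K^{-(p+1)}\bar\rho .$$
*If $\eta$ is analytic and is not of the form $T_1+T_2\circ\varphi$ with polynomials $T_j$ of degree at most $p$, then also*
$$\min_{v\in V}\|\eta-v\|\gtrsim K^{-(p+1)}\underline\rho .$$

Thus $V$ always improves on the order $K^{-(p+1)}$ of a single spline space (Barrow and Smith (1978)), although its dimension is only about twice as large. The next theorem locates the fitted components.

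**Theorem 1.** *Under the Assumptions,*
$$\inf_{\mathbf f\in\mathcal A(\eta)}\|\hat{\boldsymbol\eta}-\mathbf f\|_{H^{p-1}}=O_P\Big(\bar\rho+\sqrt\omega+\frac{K^{p+1}}{\sqrt n}\Big),$$
$$\inf_{\mathbf f\in\mathcal N}\|\hat{\boldsymbol\eta}-\bar{\boldsymbol\eta}-\mathbf f\|_{H^{p-1}}=O_P\Big(\frac{K^{p+1}}{\sqrt n}\Big).$$

Both bounds tend to zero for $K\asymp n^{1/(2p+3)}$. The fluctuation along $\mathcal N$ can be much larger, and this is where the alignment of the knots matters.

**Theorem 2.** *Under the Assumptions, the following hold for $j=1,2$ and fixed $x\in[0,1]$.*

*(a) $\{\hat\eta_j(x)-\bar\eta_j(x)\}/\sqrt{v_j(x)}\xrightarrow{d}N(0,1)$, and $\hat v_j(x)/v_j(x)\to1$ in probability.*

*(b) $v_j(x)\lesssim K^{2p+2}/(n\underline\rho^2)$.*

*(c) If $p\ge2$, $x$ is regular, the knots have resolution $\rho$, and $\omega=O(\rho)$, then*
$$v_j(x)\asymp\frac{K^{2p+2}}n\cdot\frac{\rho^2}{(\rho^2+\omega)^2}.$$

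**Remark 1.** For $p=1$, the set $\mathcal A(\eta)$ is a single pair, with $f_2'(\varphi(x))=\eta''(x)/\varphi''(x)$. Its two slopes are those of the osculating plane of the space curve $(x,\varphi(x),\eta(x))$. The RCPS converges to this pair whenever $K^4/n\to0$.

**Remark 2.** The interval $\hat\eta_j(x)\pm z_{\alpha/2}\hat v_j(x)^{1/2}$ has asymptotic coverage $1-\alpha$ for $\bar\eta_j(x)$, and its length can tend to zero. Small standard errors, even when computed from the full Hessian, are therefore no evidence that the components are identifiable.

## 4 The mixed model representation

Write $s_j$ in the truncated power basis, and treat the coefficients of the truncated powers as independent $N(0,\sigma_j^2)$ random effects. For given $\sigma_j=\sigma_{jn}$, the penalized quasi likelihood (PQL) fit of Breslow and Clayton (1993) maximizes (1) with
$$\mathbf b^T\Omega\mathbf b=\sum_{j=1}^2\frac1{(p!\,\sigma_j)^2}\sum_{k=1}^{K-1}[s_j]_k^2 .$$
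Here $[s]_k$ is the jump of $s^{(p)}$ at its $k$th knot. We fix the additive constant by restricting to $\Theta$. We define $\bar{\boldsymbol\eta}$, $v_j$ and $\hat v_j$ as before, using the Moore–Penrose inverse.

**Theorem 3.** *Suppose that Assumptions 1–4 hold, that $\sigma_1\asymp\sigma_2$, and that $\kappa=K^{2p+1}/(n\sigma_1^2)\to0$. Then Theorem 1 holds for the PQL fit with $K^{-1/6}+\kappa^{1/4}$ in place of $\bar\rho+\sqrt\omega$, and so do parts (a) and (b) of Theorem 2. If in addition $p\ge2$, $x$ is regular and $\kappa\gtrsim K^{-2/3}$, then*
$$v_j(x)\asymp\frac{K^{2p+2}}{n\sqrt\kappa}=\sigma_1\sqrt{\frac{K^{2p+3}}n}.$$

**Remark 3.** For $K\asymp n^{1/(2p+3)}$, the condition on $\sigma_j$ in Theorem 3 of Yoshida and Naito (2012) implies $\kappa\to0$. In the range $K^{-2/3}\lesssim\kappa\to0$, the variance of the fit then has the order of the standard deviation of the random effects, whatever the alignment of the knots.

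## 5 Applications

### 5.1 Typical knots

**Proposition 2.** *Let $\varphi$ satisfy Assumption 1. For every $\epsilon>0$ there is a constant $C$ such that, for all large $K$, the set*
$$\mathcal T_K=\{\tau\in[-1/2,1/2]^2:\ \underline\rho\ge C^{-1}K^{-1/3},\ \bar\rho\le CK^{-1/3}\}$$
*has Lebesgue measure at least $1-\epsilon$.*

For $\tau\in\mathcal T_K$, both bounds in Proposition 1 have order $K^{-(p+4/3)}$. If also $\omega=O(K^{-2/3})$, the variance in Theorem 2(c) has order $K^{2p+8/3}/n$.

### 5.2 A parabolic design

Consider
$$\varphi(x)=\sqrt{1+8x}-1-x,\qquad\tau=0. \tag{5}$$

**Proposition 3.** *The function (5) satisfies Assumptions 1 and 2 for every $p$. If $K$ is prime, then $\underline\rho\gtrsim K^{-1/3}$. If $q^2$ is the largest square dividing $K$, and $q\ge K^{1/3+\epsilon}$ for a fixed $\epsilon>0$, then the knots have resolution $1/q$.*

**Corollary 1.** *Suppose that Assumptions 1–3 hold, $p\ge2$, $1\le m\le p$, and $x$ is regular. Let $K\asymp n^{1/(2p+3)}$, $0\le\lambda_{jn}=O(K^{2m-1})$ and $0<\gamma_n=O(1/K)$.*

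*(a) If $\tau\in\mathcal T_K$, then $v_j(x)\asymp K^{-1/3}$.*

*(b) For the design (5),*
$$v_j(x)=O(K^{-1/3})\ \text{ if $K$ is prime},\qquad v_j(x)\asymp1\ \text{ if $K$ is a perfect square}.$$

*Part (b) also holds for the PQL fit with fixed $\sigma_1$ and $\sigma_2$.*

The two sequences of $K$ in (b) can be chosen with ratio tending to one. The case $(p,m)=(3,2)$, which is the common choice in practice, is included.

## 6 Discussion

Under concurvity, the spline basis determines all but $p-1$ dimensions of a lightly penalized fit. The variance in the remaining dimensions is controlled by the lattice points close to a dilate of the design curve.

Several questions remain open. For prime $K$ we have only the upper bound in Corollary 1(b). A matching lower bound appears to require information on square roots modulo $K$ in short intervals. We have found orders of magnitude but not constants, and for $p\ge2$ we have not shown that $\bar{\boldsymbol\eta}$ settles at one point of $\mathcal A(\eta)$.

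The results concern exact functional dependence and nonrandom light penalties. Approximate concurvity, further covariates, data-driven smoothing parameters and the size of these effects for moderate $K$ are not addressed.

## Appendix

For $0\le\kappa\le1$, define $\mathcal D_\kappa$, $\Sigma_\kappa$, $\bar\rho_\kappa$ and $\underline\rho_\kappa$ by replacing $\delta_l^2$ with $\delta_l^2+\kappa$ in (2) and (3). Constants do not depend on $\kappa$, and only $\kappa=0$ is needed for the RCPS. The function $\Sigma_\kappa$ is nondecreasing and at most $K$. Hence $\underline\rho_\kappa\ge\underline\rho\ge1/K$, and for $\rho\le1\le A$,
$$\rho\Sigma_\kappa(\rho)\le A\ \Longrightarrow\ \underline\rho_\kappa\ge\rho/A. \tag{6}$$
We use the quadratic forms
$$Q(\mathbf s)=K^{2p+2}\|s_+\|_w^2,\qquad P(\mathbf s)=\frac{K^{2p+2}}n\mathbf b^T\Omega\mathbf b,\qquad Q_\kappa(\mathbf s)=Q(\mathbf s)+\kappa K\sum_{j,k}[s_j]_k^2,$$
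and the same letters for the associated bilinear forms. Note that $\|\cdot\|_w\asymp\|\cdot\|$.

The following facts are standard consequences of the derivative formula, the stability of $B$-splines and quasi-interpolation (de Boor (2001)). In them, $s=\mathbf B_j^T\mathbf b_j$.

- **(B1)** $|\Delta_k\mathbf b_j|^2\asymp K^{1-2k}\|s^{(k)}\|^2$ for $0\le k\le p$.
- **(B2)** $|K^{-1}\mathbf 1^T\mathbf b_j-\int_0^1s|\lesssim K^{-1}\|s\|_\infty$.
- **(B3)** For continuous $g$ there is $s\in S_1$ such that $\sup_I|g-s|\lesssim\inf_{\deg T\le p}\sup_{\tilde I}|g-T|$ on every knot interval $I$. Here $\tilde I\supset I$ is an interval of length $O(1/K)$.

We also need, for $s\in S_1$, $f\in C^{p+1}$ and $g\in H^p$,
$$\|s-f\|_{H^p}\lesssim K^p\|s-f-g\|+\|g\|_{H^p}+K^{-1}\|f^{(p+1)}\|_\infty. \tag{7}$$
To see this, replace $f$ and $g$ on each knot interval by Taylor polynomials of degrees $p$ and $p-1$. Apply the inequality $\|T^{(p)}\|_{L^2(I)}\lesssim K^p\|T\|_{L^2(I)}$ for $\deg T\le p$. Then sum over the intervals and use $\|u\|_{H^p}\asymp\|u\|+\|u^{(p)}\|$.

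With $e(z)=\exp(2\pi iz)$, we use two classical estimates (Graham and Kolesnik (1991), Montgomery (1994)).

- **(E1)** (Erdős–Turán) For reals $z_1,\dots,z_N$, an arc $I\subset\mathbb R/\mathbb Z$ and $M\ge1$,
$$\big|\#\{l:z_l\in I\}-N|I|\big|\lesssim \frac NM+\sum_{1\le\nu\le M}\frac1\nu\Big|\sum_le(\nu z_l)\Big|.$$
- **(E2)** (van der Corput) If $g\in C^2$ and $|g''|\asymp\theta$ on an interval $J$ containing $N$ integers, then
$$\Big|\sum_{l\in J}e(g(l))\Big|\lesssim N\theta^{1/2}+\theta^{-1/2},\qquad\Big|\int_Je(g)\Big|\lesssim\min\Big\{\theta^{-1/2},\frac1{\inf_J|g'|}\Big\}.$$

Finally, put $a_0=t_0=0$ and $a_K=t_K=1$. Choose $c_0\in(0,1/4]$ so that both partitions $(a_k)$ and $(t_l)$ have spacings at least $2c_0/K$. The intervals of their common refinement are called *cells*. A cell is *long* if its length is at least $c_0/K$, and *short* otherwise. A short cell has one interior knot of each kind as its endpoints. Both of its neighbours are long, because two of any three consecutive endpoints belong to the same partition.

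We need five lemmas.

**Lemma 1.** *(a) Let $\mathcal U$ be a fixed finite dimensional space of analytic functions on $[0,1]$. Let $J\subset[0,1]$ be an interval with $|J|\asymp1/K$, and let $x\in[0,1]$ be within $O(1/K)$ of $J$. Then*
$$|u^{(k)}(x)|\lesssim K^{k+1/2}\|u\|_{L^2(J)}\qquad(u\in\mathcal U,\ k\le p+1).$$

*(b) $\|v\|_\infty\lesssim K^{1/2}\|v\|$ for $v\in V$.*

**Lemma 2.** *For $g\in C^{p+1}$ and $\mathbf s\in S_1\times S_2$, put*
$$v=g-s_+,\qquad F=g^{(p+1)}-Ls_2,\qquad\mathcal E=\|F\|^2+K\sum_l\delta_l^2[s_2]_l^2 .$$

*(a) $\min_{s_1}K^{2p+2}\|v\|^2\lesssim\mathcal E$.*

*(b) If $g$ is a fixed analytic function, then $\mathcal E\lesssim K^{2p+2}\|v\|^2$.*

*(c) $K\sum_k[s_1]_k^2\lesssim K\sum_l[s_2]_l^2+\|F\|^2+K^{2p+2}\|v\|^2$.*

**Lemma 3.** *(a) $\mathcal D_\kappa(F)\le\bar\rho_\kappa\|F'\|_\infty$ for $F\in C^1$.*

*(b) $\mathcal D_\kappa(F)\gtrsim\underline\rho_\kappa\|F'\|_\infty$ for $F$ in a fixed finite dimensional subspace of $C^1$.*

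*(c) $\bar\rho_\kappa\lesssim K^{-1/6}+\kappa^{1/4}$. If $\kappa\gtrsim K^{-2/3}$, then $\underline\rho_\kappa\gtrsim\kappa^{1/4}$.*

**Lemma 4.** *(a) Let $g=0$ or $g=\eta$. For $\mathbf f\in\mathcal A(g)$ there is $\mathbf s\in\Theta$, depending linearly on $\mathbf f$ when $g=0$, such that*
$$\|\mathbf s-\mathbf f\|_{H^p}^2+K^{2p+2}\|g-s_+\|^2+\kappa K\sum_{j,k}[s_j]_k^2\lesssim\bar\rho_\kappa^2\|\mathbf f\|_{C^{p+1}}^2 .$$

*(b) For every $\mathbf s\in\Theta$,*
$$\underline\rho_\kappa\|\mathbf s\|_{H^p}+\inf_{\mathbf f\in\mathcal N}\|\mathbf s-\mathbf f\|_{H^p}\lesssim Q_\kappa(\mathbf s)^{1/2}.$$

In particular, $Q$ is positive definite on $\Theta$. Every linear functional $\Lambda$ on $\Theta$ therefore has a *representer* $\mathbf r\in\Theta$, defined by $(Q+P)(\mathbf r,\cdot)=\Lambda$. It satisfies
$$Q(\mathbf r)+P(\mathbf r)=\sup_{\mathbf s\in\Theta\setminus\{0\}}\frac{\Lambda(\mathbf s)^2}{(Q+P)(\mathbf s)}. \tag{8}$$
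Let $\varepsilon=Y-c'(\eta(X))$, and let $E_n$ denote the sample mean.

**Lemma 5.** *Put $\vartheta=\bar\rho+\sqrt\omega$ for the RCPS and $\vartheta=\bar\rho_\kappa$ for the PQL fit.*

*(a) $K^{p+1}\|\eta-\bar\eta_+\|+\inf_{\mathbf f\in\mathcal A(\eta)}\|\bar{\boldsymbol\eta}-\mathbf f\|_{H^p}\lesssim\vartheta$.*

*(b) With probability tending to one, $\hat{\boldsymbol\eta}$ exists and is unique. Uniformly in $\Lambda$,*
$$\Lambda(\hat{\boldsymbol\eta}-\bar{\boldsymbol\eta})=K^{2p+2}E_n[\varepsilon r_+]+o_P(1)\{K^{2p+2}Q(\mathbf r)/n\}^{1/2}. \tag{9}$$
*The first term on the right has mean zero and variance $K^{2p+2}Q(\mathbf r)/n$.*

### Proof of Lemma 1

(a) A nonzero analytic function has a nonzero derivative of some order at each point. By compactness of $[0,1]$ and of the unit sphere of $\mathcal U$, there is $N\ge p+1$ such that
$$\sum_{i\le N}|u^{(i)}(x)|\gtrsim\|u\|_{C^{N+1}}$$
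for all $u\in\mathcal U$ and all $x$. Let $M=\sum_{i\le N}K^{-i}|u^{(i)}(x)|$, so that $M\gtrsim K^{-N}\|u\|_{C^{N+1}}$.

Let $T$ be the Taylor polynomial of $u$ at $x$ of degree $N$. Rescaling gives $\|T\|_{L^2(J)}\gtrsim K^{-1/2}M$, while
$$\|u-T\|_{L^2(J)}\lesssim K^{-N-3/2}\|u\|_{C^{N+1}}\lesssim K^{-3/2}M.$$
Hence $M\lesssim K^{1/2}\|u\|_{L^2(J)}$.

(b) Take $\mathcal U=\{T_1+T_2\circ\varphi:\deg T_j\le p\}$. Part (a) gives the bound on long cells.

Consider a short cell with endpoints $a=a_k$ and $t=t_l$. Let $u_a,u_t\in\mathcal U$ represent $v$ on the long cells adjoining it at $a$ and at $t$. On the short cell, $v=u_a+\alpha(x-a)^p$ for some $\alpha$. Continuity of $v^{(p-1)}$ at $t$ gives
$$p!\,\alpha(t-a)=(u_t-u_a)^{(p-1)}(t).$$
By (a), both $|\alpha||t-a|^p$ and the values of $|u_a|$ on the short cell are $O(K^{1/2}\|v\|)$. $\Box$

### Proof of Lemma 2

The function $v$ is $C^{p-1}$. For smooth $\psi$ supported in $(0,1)$, integration by parts gives
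$$(-1)^{p+1}\int v\psi^{(p+1)}=\int F\psi-\sum_k[s_1]_k\psi(a_k)-\sum_l\varphi'(t_l)^p[s_2]_l\psi(t_l). \tag{10}$$
Let $a(l)$ be an interior knot $a_k$ nearest to $t_l$.

(a) First take
$$s_1=-\sum_l\varphi'(t_l)^p[s_2]_l\frac{(x-a(l))_+^p}{p!}.$$
Then $v^{(p)}$ is a primitive of $F$ plus $\sum_l\pm\varphi'(t_l)^p[s_2]_l1_{U_l}$. Here $U_l$ is the interval between $t_l$ and $a(l)$, of length $\delta_l/K$. Integrating $p$ times on $\tilde I$ yields
$$\inf_{\deg T\le p}\sup_{\tilde I}|v-T|\lesssim K^{-p}\Big\{\int_{\tilde I}|F|+\sum_{l:U_l\cap\tilde I\ne\emptyset}\delta_l|[s_2]_l|\Big\}.$$
The sum has boundedly many terms, and the intervals $\tilde I$ have bounded overlap. Add to $s_1$ the spline that (B3) assigns to $v$. Squaring, multiplying by $|I|$ and summing over $I$ proves (a).

(b) Adjoin $g$ to the space $\mathcal U$ used in Lemma 1(b). Each interval $(t_{l-1},t_l)$ contains a long cell $J$, on which $v$ equals some $u\in\mathcal U$. Since $s_2\circ\varphi$ has no knot in $(t_{l-1},t_l)$, we have $F=u^{(p+1)}$ on that whole interval. Lemma 1(a), summed over $l$, gives $\|F\|\lesssim K^{p+1}\|v\|$.

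Let $\chi$ be smooth and supported in $(-1,1)$, with $\chi(0)=1$. Apply (10) to
$$\psi(x)=K(x-a(l))\,\chi\big(K(x-t_l)/c_0\big).$$
This function vanishes at all the $a_k$ and at all $t_{l'}$ with $l'\neq l$. Also $|\psi(t_l)|=\delta_l$ and $\|\psi^{(k)}\|_\infty\lesssim K^k$. With $J_l$ its support, we obtain
$$\delta_l|[s_2]_l|\lesssim K^{-1/2}\{\|F\|_{L^2(J_l)}+K^{p+1}\|v\|_{L^2(J_l)}\}.$$
Square and sum over $l$.

(c) Apply (10) to $\psi(x)=\chi(4K(x-a_k))$. Its support contains no other $a_{k'}$ and boundedly many $t_l$. Solve for $[s_1]_k$, square, and sum over $k$. $\Box$

### Proof of Lemma 3

(a) Extend $F$ to $\mathbb R$ with the same Lipschitz constant. If $u$ attains $\bar\rho_\kappa$, use $F\circ u$ as a competitor.

(b) Let $\|F'\|_\infty=1$ and $\rho=\underline\rho_\kappa$. By equicontinuity, $|F'|\ge1/2$ on an interval whose length $\theta\le1$ depends only on the subspace. Divide this interval into $M=\lceil4/\rho\rceil$ equal open intervals $W$. Their length $\ell$ satisfies $\ell\le\rho$ and $\ell\asymp\rho$.

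Since $\Sigma_\kappa(\rho)\le1/\rho$, at least half of the $W$ contribute at most $1/2$ to $\Sigma_\kappa(\rho)$. For such a $W$, no term is truncated at one, so
$$\sum_{t_l\in W}\frac1{K(\delta_l^2+\kappa)}\le\frac1\rho .$$
For a competitor $u$, let $C_W$ be the cost of its jumps in $W$. By the Cauchy–Schwarz inequality, the squared oscillation of $u$ on $W$ is at most $C_W/\rho$. Therefore
$$\frac{\ell^3}{48}\le\inf_a\int_W(F-a)^2\le2\int_W(u-F)^2+2C_W .$$
Summing over these $W$ gives $\mathcal D_\kappa(F)^2\gtrsim M\ell^3\gtrsim\rho^2$.

(c) Fix a sufficiently small $c_1>0$. Call an open interval $W$ *good* if it contains at least $c_1K|W|^3$ points $t_l$ with $\delta_l\le|W|^2$.

Suppose that $[0,1]$ is partitioned into good intervals with $|W|^4\ge\kappa$. On each $W$, let $u$ rise from the left endpoint of $W$ to the right endpoint by equal jumps at those points. These jumps cost at most $2|W|^3/c_1$, so
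$$\bar\rho_\kappa^2\lesssim\sum_W|W|^3. \tag{11}$$

Put $h(y)=K\varphi^{-1}(y/K)$, so that $|h''|\asymp1/K$. The number $\delta_l$ is at least the distance from $h(l+\tau_2)-\tau_1$ to $\mathbb Z$. Equality holds except for $O(1)$ indices near the boundary. Let $N_W$ be the number of $t_l$ in $W$. By (E2) and (E1) with $M=K^{1/3}$, for $\delta\le1/2$,
$$\#\{t_l\in W:\delta_l\le\delta\}=2\delta N_W+O(N_WK^{-1/3}+K^{1/2}). \tag{12}$$
Thus, for a large constant $A$, every $W$ with $AK^{-1/6}\le|W|\le1/2$ is good. Apply (11) to equal intervals of length comparable to $\max(AK^{-1/6},\kappa^{1/4})$. This proves the first claim, which is trivial if that maximum exceeds $1/2$.

If $\kappa\gtrsim K^{-2/3}$, then (12) gives $\#\{l:\delta_l\le\delta\}\lesssim K\delta$ for $\delta\ge\sqrt\kappa$. Summing over dyadic ranges of $\delta_l$, we get $\sum_l(\delta_l^2+\kappa)^{-1}\lesssim K/\sqrt\kappa$. Hence $\rho\Sigma_\kappa(\rho)\lesssim\rho^2/\sqrt\kappa$, and (6) proves the second claim. $\Box$

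### Proof of Lemma 4

(a) Put $\alpha=\bar\rho_\kappa\|\mathbf f\|_{C^{p+1}}$, and note that $\bar\rho_\kappa\gtrsim1/K$ by Lemma 3(b). Let $u$ attain $\mathcal D_\kappa(f_2^{(p)}\circ\varphi)$. Define $s_2\in S_2$ by $s_2^{(p)}\circ\varphi=u$ and $s_2^{(i)}(0)=f_2^{(i)}(0)$ for $i<p$. By Lemma 3(a),
$$\|s_2-f_2\|_{H^p}^2+K\sum_l(\delta_l^2+\kappa)[s_2]_l^2\lesssim\alpha^2 .$$

Let $s_1$ be the $L^2$ projection of $g-s_2\circ\varphi$ onto $S_1$. Since $g^{(p+1)}-Ls_2=L(f_2-s_2)$, Lemma 2(a) gives $K^{p+1}\|g-s_+\|\lesssim\alpha$. Lemma 2(c) then gives $\kappa K\sum_k[s_1]_k^2\lesssim\alpha^2$. Applying (7) to $s_1$, $f_1$ and $(f_2-s_2)\circ\varphi$ gives $\|s_1-f_1\|_{H^p}\lesssim\alpha$.

By (B2) and $\int f_1=\int f_2$, adding $(a,-a)$ with $|a|\lesssim\alpha$ moves $\mathbf s$ into $\Theta$. Every step of this construction is linear in $\mathbf f$.

(b) We start with an estimate for any fixed analytic $g$ and any $\mathbf s\in S_1\times S_2$. Put
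$$\alpha^2=K^{2p+2}\|g-s_+\|^2+\kappa K\sum_l[s_2]_l^2 .$$
Let $f$ solve $Lf=g^{(p+1)}$ with $f^{(i)}(0)=s_2^{(i)}(0)$ for $i<p$. Gronwall's inequality and Lemma 2(b) give
$$\|s_2-f\|_{H^p}\lesssim\|L(s_2-f)\|\lesssim\alpha .$$
Using $s_2^{(p)}\circ\varphi$ as a competitor, and Lemma 2(b) again, we get $\mathcal D_\kappa(f^{(p)}\circ\varphi)\lesssim\alpha$. All possible $f$ lie in a fixed finite dimensional space. Lemma 3(b) therefore yields
$$\|s_2-f\|_{H^p}+\underline\rho_\kappa\|f^{(p+1)}\|_\infty\lesssim\alpha. \tag{13}$$

Next, suppose that $\mathbf f\in\mathcal N$ and that one of its components is a polynomial of degree at most $p$. By (4), so is the other. Assumption 2 makes both constant, and then (4) makes both zero. Hence
$$\|f_j^{(k)}\|\ \text{ is a norm on }\mathcal N\qquad(j=1,2,\ 0\le k\le p+1). \tag{14}$$

Now take $g=0$ and $\mathbf s\in\Theta$, so that $\alpha^2\lesssim Q_\kappa(\mathbf s)$. Write $(-f\circ\varphi,f)=\mathbf f+(a,-a)$ with $\mathbf f\in\mathcal N$. By (13) and (14),
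$$\|\mathbf f\|_{C^{p+1}}\lesssim\alpha/\underline\rho_\kappa\le K\alpha .$$
Applying (7) to $s_1$, $-f\circ\varphi$ and $(f-s_2)\circ\varphi$, and using (13), gives
$$\|\mathbf s-\mathbf f-(a,-a)\|_{H^p}\lesssim\alpha.$$
Finally, (B2) and $\mathbf s\in\Theta$ give $|\int s_1-\int s_2|\lesssim K^{-1}\|\mathbf s\|_{H^p}$. Thus $|a|\lesssim\alpha+K^{-1}(K\alpha+|a|)$, so $|a|\lesssim\alpha$. Both bounds in (b) follow. $\Box$

### Proof of Lemma 5

(a) For the RCPS, (B1) gives $P(\mathbf s)\lesssim\omega\|\mathbf s\|_{H^p}^2$. For the PQL fit, $P(\mathbf s)\asymp\kappa K\sum_{j,k}[s_j]_k^2$.

Fix $\mathbf f\in\mathcal A(\eta)$, and let $\mathbf s$ be given by Lemma 4(a). By the definition of $\bar{\boldsymbol\eta}$,
$$K^{2p+2}\|\eta-\bar\eta_+\|_w^2\le K^{2p+2}\|\eta-s_+\|_w^2+P(\mathbf s)\lesssim\vartheta^2 .$$
Hence $Q(\bar{\boldsymbol\eta}-\mathbf s)\lesssim\vartheta^2$. Apply Lemma 4(b) with $\kappa=0$ to $\bar{\boldsymbol\eta}-\mathbf s$, and use $\|\mathbf s-\mathbf f\|_{H^p}\lesssim\vartheta$.

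(b) We use the concavity argument familiar from spline likelihood theory (see Huang and Su (2021)). Let $\zeta=\eta-\bar\eta_+$. By (a), $\|\zeta\|\lesssim K^{-p-1}$. Comparing $\bar\eta_+$ with the approximant of $\eta$ in (B3), and using Lemma 1(b), gives $\|\zeta\|_\infty\lesssim K^{-p-1/2}$.

By Lemma 1(b), a $\|\cdot\|_w$-orthonormal basis $(\psi_i)$ of $V$ satisfies $\sum_i\psi_i(x)^2\lesssim K$. Computing second moments in this basis gives, uniformly over unit vectors $u,v\in V$,
$$\begin{aligned}E_n[\varepsilon u]&=O_P(\sqrt{K/n}),\\ (E_n-E)[c''(\eta)uv]&=O_P(K/\sqrt n),\\ (E_n-E)[c''(\eta)\zeta u]&=O_P(K^{-p-1/2}/\sqrt n).\end{aligned} \tag{15}$$

Let $\mathbf d\in\Theta$ satisfy $\|d_+\|_w\le M\sqrt{K/n}$, with $M$ fixed. Then $\|d_+\|_\infty\lesssim MK/\sqrt n\to0$, and
$$Y-c'(\bar\eta_++d_+)=\varepsilon+c''(\eta)(\zeta-d_+)+O(\zeta^2+d_+^2).$$
The normal equations for $\bar{\boldsymbol\eta}$ are $K^{2p+2}E[c''(\eta)\zeta u_+]=P(\bar{\boldsymbol\eta},\mathbf u)$ for $\mathbf u\in\Theta$. So the derivative of (1) at $\bar{\boldsymbol\eta}+\mathbf d$ in the direction $\mathbf u$ equals
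$$E_n[\varepsilon u_+]-K^{-2p-2}(Q+P)(\mathbf d,\mathbf u)+R. \tag{16}$$
By (15) and $E_n\zeta^2=O_P(K^{-2p-2})$, uniformly in $\mathbf d$ and $\mathbf u$,
$$|R|\le\|u_+\|_w\,O_P\Big(\frac{K^{-p-1/2}}{\sqrt n}+\frac{K^{3/2}}n+K^{-2p-3/2}\Big)=\|u_+\|_w\,o_P(n^{-1/2}).$$
The last step is Assumption 4.

Take $\mathbf u=\mathbf d$ with $\|d_+\|_w=M\sqrt{K/n}$. For large $M$, with probability arbitrarily close to one, (16) is negative for all such $\mathbf d$. By concavity, the maximum is then attained inside this ball. It is unique by the second line of (15). At the maximizer, (16) vanishes for every $\mathbf u$, and the choice $\mathbf u=\mathbf r$ gives (9). The variance formula follows from $E[\varepsilon^2|X]=c''(\eta(X))$. $\Box$

### Proof of Proposition 1

The inequalities for $\underline\rho$ and $\bar\rho$ follow from $\Sigma\le K$ and Lemma 3. The upper bound on the approximation error follows from Lemma 4(a).

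For the lower bound, use (13) with $g=\eta$ and $\kappa=0$. If a solution of $Lf=\eta^{(p+1)}$ had $f^{(p+1)}=0$, then $(\eta-f\circ\varphi)^{(p+1)}=0$, which is excluded. The functions $f^{(p+1)}$ thus form a finite dimensional affine space that does not contain zero. Their norms are therefore bounded away from zero. $\Box$

### Proof of Theorem 1

Let $\Pi$ be the orthogonal projection of $H^p$ onto $\mathcal N^\perp$. By Lemma 4(b), $\|\Pi\mathbf s\|_{H^p}^2\lesssim Q(\mathbf s)$ on $\Theta$. The embedding $H^p\subset H^{p-1}$ is Hilbert–Schmidt. Expanding in an orthonormal basis of $H^{p-1}$, we can therefore write
$$\|\Pi\mathbf s\|_{H^{p-1}}^2=\sum_i\Lambda_i(\mathbf s)^2,\qquad\Lambda_i(\mathbf s)^2\le\alpha_i^2Q(\mathbf s),\qquad\sum_i\alpha_i^2\lesssim1 .$$
By (8), the representers satisfy $Q(\mathbf r_i)\le\alpha_i^2$. Squaring (9) and summing over $i$ gives
$$\|\Pi(\hat{\boldsymbol\eta}-\bar{\boldsymbol\eta})\|_{H^{p-1}}^2=O_P(K^{2p+2}/n).$$
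This is the second assertion. Together with Lemma 5(a), it gives the first. $\Box$

### Proof of Theorem 2

Let $\Lambda(\mathbf s)=s_j(x)$, with representer $\mathbf r$. It is nonzero because the constant pair $(1,1)$ lies in $\Theta$. The coefficient vector $(\mathbf 1^T\ {-\mathbf 1^T})^T$ is an eigenvector of $H$, is annihilated by $G$, and has orthogonal complement $\Theta$. Hence
$$v_j(x)=K^{2p+2}Q(\mathbf r)/n. \tag{17}$$

(a) As in Huang (2003), normality reduces to comparing the supremum and $L^2$ norms. The conditional third absolute moments of $\varepsilon$ are bounded. By Lemma 1(b), the Lyapunov ratio of the leading term in (9) is
$$O\Big(\frac{\|r_+\|_\infty}{\sqrt n\,\|r_+\|}\Big)=O(\sqrt{K/n}).$$
This proves asymptotic normality.

Let $\hat Q$ and $\hat{\mathbf r}$ be the plug-in versions of $Q$ and $\mathbf r$. By (15) and $\|\hat\eta_+-\eta\|_\infty=o_P(1)$, we have $\hat Q=(1+o_P(1))Q$ uniformly on $\Theta$. Evaluate the identity
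$$(\hat Q+P)(\hat{\mathbf r}-\mathbf r,\cdot)=(Q-\hat Q)(\mathbf r,\cdot)$$
at $\hat{\mathbf r}-\mathbf r$. This gives $Q(\hat{\mathbf r}-\mathbf r)=o_P(1)Q(\mathbf r)$, so $\hat Q(\hat{\mathbf r})/Q(\mathbf r)\to1$ in probability.

(b) Combine (8), (17), Lemma 4(b) and the bound $|\Lambda(\mathbf s)|\lesssim\|\mathbf s\|_{H^p}$.

(c) In this part, all norms of pairs are $H^p$ norms. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $Q$ on $\Theta$ relative to this norm. Lemma 4(b) gives $\mu_1\gtrsim\rho^2$. It also gives $\mu_p\gtrsim1$, since $\Theta\cap\mathcal N^\perp$ has codimension at most $p-1$ in $\Theta$. Lemma 4(a) and the min–max principle give $\mu_{p-1}\lesssim\rho^2$.

Let $\Theta_0$ be the span of the first $p-1$ eigenvectors. Write $\mathbf s=\mathbf s^0+\mathbf s^1$ with $\mathbf s^0\in\Theta_0$ and $\mathbf s^1\perp\Theta_0$. Then
$$Q(\mathbf s)=Q(\mathbf s^0)+Q(\mathbf s^1),\qquad Q(\mathbf s^0)\asymp\rho^2\|\mathbf s^0\|^2,\qquad Q(\mathbf s^1)\gtrsim\|\mathbf s^1\|^2. \tag{18}$$
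Each unit vector of $\Theta_0$ is within $O(\rho)$ of $\mathcal N$, by Lemma 4(b). Each unit vector of $\mathcal N$ is within $O(\rho)$ of $\Theta_0$, by Lemma 4(a) and (18). Also $\rho\to0$ by Proposition 1.

It follows from (B1) and (14) that $P(\mathbf s^0)\gtrsim\omega\|\mathbf s^0\|^2$. Since $P(\mathbf s^0)\le2P(\mathbf s)+2P(\mathbf s^1)$ and $P(\mathbf s^1)\lesssim\omega Q(\mathbf s)$, we obtain
$$(Q+P)(\mathbf s)\gtrsim(\rho^2+\omega)\|\mathbf s\|^2 .$$
Thus $\|\mathbf r\|\lesssim(\rho^2+\omega)^{-1}$. Next,
$$\|\mathbf r^1\|^2\lesssim Q(\mathbf r^1)=\Lambda(\mathbf r^1)-P(\mathbf r,\mathbf r^1)\lesssim(1+\omega\|\mathbf r\|)\|\mathbf r^1\|\lesssim\|\mathbf r^1\|.$$
So both $\|\mathbf r^1\|$ and $Q(\mathbf r^1)$ are $O(1)$.

Since $x$ is regular, there is a unit vector $\mathbf u\in\Theta_0$ with $\Lambda(\mathbf u)\gtrsim1$. Then
$$1\lesssim(Q+P)(\mathbf r^0,\mathbf u)+P(\mathbf r^1,\mathbf u)\lesssim(\rho^2+\omega)\|\mathbf r^0\|+\omega .$$
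As $\omega\to0$, we conclude that $\|\mathbf r^0\|\asymp(\rho^2+\omega)^{-1}$. Hence $Q(\mathbf r^0)\asymp\rho^2/(\rho^2+\omega)^2$. This is bounded away from zero when $\omega=O(\rho)$, so $Q(\mathbf r)$ has the same order. Now use (17). $\Box$

### Proof of Theorem 3

The proofs of Theorem 1 and of Theorem 2(a) and (b) apply unchanged, with $\vartheta=\bar\rho_\kappa\lesssim K^{-1/6}+\kappa^{1/4}$.

For the order of the variance, let $\Lambda(\mathbf s)=s_j(x)$. For $M\ge1$, put
$$\Gamma(M)=\sup_{\mathbf s\in\Theta\setminus\{0\}}\frac{\Lambda(\mathbf s)^2}{(Q+MP)(\mathbf s)} .$$
The Cauchy–Schwarz inequality gives $\Gamma(M)\le Q(\mathbf r)+P(\mathbf r)/M$. With (8), this yields
$$\Gamma(M)-\Gamma(1)/M\le Q(\mathbf r)\le\Gamma(1).$$
We have $Q+MP\asymp Q_{M\kappa}$, uniformly in $M$. Lemma 4(b) gives $\Gamma(1)\lesssim\underline\rho_\kappa^{-2}$. Lemma 4(a), applied to a fixed $\mathbf f\in\mathcal N$ with $f_j(x)=1$, gives $\Gamma(M)\gtrsim\bar\rho_{M\kappa}^{-2}$. Thus, for each fixed $M$ and all large $n$,
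$$\frac1{C\bar\rho_{M\kappa}^2}-\frac C{M\underline\rho_\kappa^2}\le Q(\mathbf r)\le\frac C{\underline\rho_\kappa^2}, \tag{19}$$
where $C$ does not depend on $M$.

If $\kappa\gtrsim K^{-2/3}$, Lemma 3(c) gives $\bar\rho_{M\kappa}^2\lesssim\sqrt{M\kappa}$ and $\underline\rho_\kappa^2\gtrsim\sqrt\kappa$. Choosing $M$ large in (19) shows that $Q(\mathbf r)\asymp\kappa^{-1/2}$. $\Box$

### Proof of Proposition 2

Let $\tau$ be uniformly distributed. The distance from $h(l+\tau_2)-\tau_1$ to $\mathbb Z$ is then uniform on $[0,1/2]$, and it is at most $\delta_l$. For $\rho=K^{-1/3}$, each term of $\Sigma(\rho)$ therefore has mean at most $4K^{-2/3}$. Thus $E[\rho\Sigma(\rho)]\le4$. Markov's inequality and (6) give the bound on $\underline\rho$.

For $\bar\rho$, we first show that an interval $W\subset[0,1]$ of length $\ell\in[K^{-1/3},1/2]$ satisfies
$$\Pr(W\text{ is not good})\lesssim(K\ell^3)^{-1}. \tag{20}$$
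We apply Parseval's identity to a randomly shifted lattice, a device due to Kendall (1948). Let $W'$ be the middle half of $W$, and put $J=K\varphi(W')$, $\delta=\ell^2$ and $\beta(z)=(1-|z|)_+$. Define
$$U(\tau)=\sum_{k,l\in\mathbb Z}1_J(l+\tau_2)\,\beta\Big(\frac{k+\tau_1-h(l+\tau_2)}\delta\Big).$$
For large $K$, only interior knots contribute. So $U$ is at most the number of $t_l\in W$ with $\delta_l\le\delta$.

The Fourier coefficients of $U$ are $\delta\hat\beta(\delta\nu)I(\nu,\mu)$ for $(\nu,\mu)\in\mathbb Z^2$, where
$$\hat\beta(z)=\Big(\frac{\sin\pi z}{\pi z}\Big)^2,\qquad I(\nu,\mu)=\int_Je(-\nu h(y)-\mu y)\,dy .$$
In particular, $EU=\delta|J|\asymp K\ell^3$.

For $\nu\ne0$, the values of $-\nu h'$ on $J$ fill an interval of length $O(|\nu|\ell)$. There are $O(|\nu|\ell+1)$ integers $\mu$ within distance one of this interval. For each of them, (E2) gives $|I(\nu,\mu)|^2\lesssim K/|\nu|$. By the first derivative bound in (E2), the remaining $\mu$ contribute $O(1)$ in total. Hence
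$$\sum_\mu|I(\nu,\mu)|^2\lesssim K\ell+K/|\nu|.$$
Also $\sum_{\mu\ne0}|I(0,\mu)|^2\lesssim1$. Parseval's identity now gives
$$\mathrm{Var}\,U\lesssim\delta K\ell+\delta^2K\log(1/\delta)\lesssim K\ell^3 .$$
Chebyshev's inequality proves (20), provided $c_1$ is small enough.

The two halves of $[0,1]$ are good for large $K$, by (12). Starting from them, bisect an interval whenever both of its halves are good and have length at least $K^{-1/3}$. This ends in a partition into good dyadic intervals. Each of them either is shorter than $2K^{-1/3}$ or has a half that is not good. By (11) and (20),
$$E\bar\rho^2\lesssim K^{-2/3}+\sum_{\text{dyadic }\ell\ge2K^{-1/3}}\frac1\ell\cdot\ell^3\cdot\frac1{K\ell^3}\lesssim K^{-2/3}.$$
Markov's inequality completes the proof. $\Box$

### Proof of Proposition 3

The function (5) is analytic, fixes $0$ and $1$, and satisfies $1/3\le\varphi'\le3$ and $\varphi''<0$. Its graph is the arc
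$$x(z)=\frac{z+z^2}2,\qquad y(z)=\frac{3z-z^2}2,\qquad0\le z\le1,$$
of the parabola $\Phi(x,y)=(x+y)^2-6x+2y=0$.

Suppose that $T_1(x(z))=T_2(y(z))$ for polynomials $T_1$ and $T_2$. This polynomial in $z$ is invariant under $z\mapsto-1-z$ and $z\mapsto3-z$. It is therefore periodic, hence constant. This verifies Assumption 2.

Let $q^2$ be the largest square dividing $K$. For the upper bound we use the classical supply of lattice points on a dilated parabola (see Bombieri and Pila (1989)). If $z=i/q$ with $i$ even and $0<i<q$, then $Kx(z)$ and $Ky(z)$ are integers. So the knots with $\delta_l=0$ leave gaps of length $O(1/q)$. Let $u(x)$ be the last such knot before $x$, or zero if there is none. This competitor gives
$$\bar\rho_\kappa^2\lesssim q^{-2}+\kappa K/q. \tag{21}$$

For the lower bound, let $k(l)/K$ be the interior knot nearest to $t_l$, with ties resolved downwards. Put $r_l=K^2\Phi(k(l)/K,l/K)$. Since $\Phi(t_l,l/K)=0$ and $|\partial\Phi/\partial x|\le6$ on the unit square, the integer $r_l$ satisfies
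$$|r_l|\le6K\delta_l,\qquad(k(l)+l)^2\equiv r_l\pmod K .$$
The map $l\mapsto k(l)+l$ is strictly increasing, with values in $\{1,\dots,2K\}$. Writing $N(r)$ for the number of square roots of $r$ modulo $K$, we obtain
$$\Sigma(\rho)\le2\sum_{r\in\mathbb Z}N(r)\min\{1,36\rho K/r^2\}.$$

We have $N(0)=q$. Let $r\ne0$, and let a prime $\mathfrak p$ have exponents $a\ge1$ in $K$ and $b$ in $r$. Then $r$ has at most $2\mathfrak p^{\lfloor\min(a,b)/2\rfloor}$ square roots modulo $\mathfrak p^a$, or twice that number if $\mathfrak p=2$. By the Chinese remainder theorem, $N(r)\le2d(K)w$ for some divisor $w$ of $q$ with $w^2\mid r$. Here $d(K)$ is the number of divisors of $K$.

Since $\sum_{i\ge1}\min(1,A^2/i^2)\le2A$, summing over the multiples of each $w^2$ gives
$$\Sigma(\rho)\lesssim q+d(K)\sum_{w\mid q}\frac{\sqrt{\rho K}}w\le q+d(K)^2\sqrt{\rho K}.$$
If $K$ is prime, then $q=1$ and $d(K)=2$. So $\rho\Sigma(\rho)\lesssim1$ at $\rho=K^{-1/3}$. If $q\ge K^{1/3+\epsilon}$, the divisor bound $d(K)=K^{o(1)}$ gives $\rho\Sigma(\rho)\lesssim1$ at $\rho=1/q$. Both claims now follow from (6), (21) and $\underline\rho\lesssim\bar\rho$. $\Box$

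### Proof of Corollary 1

Here $K^{2p+2}/n\asymp1/K$ and $\omega=O(1/K)$, so Assumptions 4 and 5 hold. Part (a) follows from Proposition 2 and Theorem 2(c). For primes, use Proposition 3 and Theorem 2(b), which also covers the PQL fit. For squares, the resolution is $K^{-1/2}$, and Theorem 2(c) gives the result for the RCPS.

It remains to treat the PQL fit when $K$ is a square. Fixed variance components give $\kappa\asymp K^{-2}$. By (21), for each fixed $M$ and all large $n$, we have $\bar\rho_{M\kappa}^2\le C/K$ with $C$ independent of $M$. Also $\underline\rho_\kappa^2\ge\underline\rho^2\gtrsim1/K$. Taking $M$ large in (19) gives $Q(\mathbf r)\asymp K$, and hence $v_j(x)\asymp1$. $\Box$
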